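\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,float,booktabs,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\floatstyle{ruled}
\newfloat{algorithm}{tbhp}{loa}
\floatname{algorithm}{Algorithm}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\tr{\operatorname{tr}}
\def\sgn{\operatorname{sign}}
\def\hS{\hat\Sigma}
\def\tS{\tilde\Sigma}

\begin{document}

\title{Positive Definite $\ell_1$ Penalized Covariance Estimation in Nearly Cubic Time with Exact Minimax Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The positive definite $\ell_1$-penalized covariance estimator of Xue, Ma and Zou (2012) is usually computed by methods that diagonalize a $p\times p$ matrix at every iteration. We give a rank-one algorithm that reaches relative accuracy $\eta$ in $O\{p^3(\log p+1/\eta)\log p\}$ expected operations for every input. At fixed accuracy this is the cost of $O(\log^2p)$ eigen-decompositions. In contrast, we exhibit a sparse Gaussian model on which the alternating direction method needs at least order $p^{1/2}$ of them for every penalty parameter, as does the accelerated dual gradient method. We also find the exact asymptotic minimax Frobenius risk for Gaussian covariance matrices with $s$ nonzero off-diagonal entries, and show that the output of the algorithm attains it.
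\end{abstract}

\noindent\textbf{Keywords}: Alternating direction methods; Computational complexity; Minimax constant; Positive-definite estimation; Rank-one updates; Soft-thresholding.

\section{Introduction}

Thresholding the sample covariance matrix $\hS_n$ is a standard way to estimate a large sparse covariance matrix $\Sigma^0$ (Bickel and Levina, 2008), but the result can be indefinite. Let $|\cdot|_1$ be the sum of the absolute off-diagonal entries, and put
\[
F(\Sigma)=\|\Sigma-\hS_n\|_F^2/2+\lambda|\Sigma|_1 .
\]
The soft-thresholding estimator $\hS$ minimizes $F$ over symmetric matrices. Xue, Ma and Zou (2012) proposed instead
\begin{equation}\label{est}
\hS^+=\arg\min_{\Sigma\succeq\epsilon I}F(\Sigma),
\end{equation}
and proved two theorems. Their Theorem 1 says that an alternating direction method converges to $\hS^+$, and gives no rate. Their Theorem 2 says that $\|\hS^+-\Sigma^0\|_F^2\le25\lambda^2(s+p)$ with high probability, where $s$ counts the nonzero off-diagonal entries of $\Sigma^0$ and $\lambda$ is of order $(\log p/n)^{1/2}$.

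To compare algorithms we need a scale for their errors. We use
\[
\Gamma=F(\hS^+)-F(\hS),
\]
the amount by which the constraint raises the objective. A matrix $\tS\succeq\epsilon I$ has \emph{relative accuracy} $\eta$ if $F(\tS)-F(\hS^+)\le\eta\Gamma$. By strong convexity this implies
\begin{equation}\label{acc}
\|\tS-\hS^+\|_F^2\le2\eta\Gamma .
\end{equation}
In the statistical setting $2\Gamma\le\lambda^2(4s+p)$ with high probability, so a small fixed $\eta$ already makes the numerical error a small fraction of the statistical error bound.

Much has been learned about splitting methods since 2012. The alternating direction method has rate $O(1/k)$, and for a range of penalties this holds for the last iterate (Davis and Yin, 2017; Zamani et al., 2024; Liu and Hu, 2026). Accelerated methods have rate $O(1/k^2)$ (Chambolle and Pock, 2011; Beck and Teboulle, 2014), and Cui et al.\ (2016) applied one to the correlation version of \eqref{est}. These bounds are proportional to the squared norm of the optimal multiplier, which can be of order $p\Gamma$. Linear convergence is known under error bound conditions, with constants that depend on the instance (Han et al., 2018). Conditional gradient methods (Hazan, 2008) need only one eigenvector per step, but the cost of finding it depends on the conditioning of the iterate.

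On the statistical side, the minimax Frobenius risk is known up to constant factors over various sparse classes (Cai and Zhou, 2012; Rigollet and Tsybakov, 2012). Other positive definite estimators have been analyzed at the same level of precision (Rothman, 2012; Liu et al., 2014; Choi et al., 2019). The exact constant is classical for sparse normal means (Donoho et al., 1992), but we do not know of a counterpart for this problem.

This paper strengthens both theorems of Xue et al.\ (2012). Our main result, Theorem \ref{main}, solves \eqref{est} to any fixed relative accuracy in $O(p^3\log^2p)$ expected operations, with no assumption on the input. Up to logarithms, this is the cost of one iteration of their method. To our knowledge, the best earlier bound valid for all inputs is $O(p^{7/2})$, and Theorem \ref{slow} shows that the standard methods do require that much work. Theorem \ref{stat} replaces their statistical bound by one that is asymptotically exact in the minimax sense, and that holds for the matrix actually computed.

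Throughout, $p\ge2$, $\hS_n$ has divisor $n-1$, and $\|\cdot\|$ is the Euclidean or spectral norm. We count exact real operations with classical dense linear algebra, so a matrix product or an eigen-decomposition costs order $p^3$. We make no comparison in models that use asymptotically fast matrix multiplication.

\section{Rank-One Algorithm}

Write $f=F-F(\hS)$, so that $\min f=0$ and $f(\hS^+)=\Gamma$. For a symmetric matrix $Z$, define
\[
\Psi(Z)=\max_\Sigma\{\langle Z,\Sigma-\epsilon I\rangle-f(\Sigma)\}.
\]
The maximizer $\Sigma(Z)$ is obtained by soft-thresholding the off-diagonal entries of $\hS_n+Z$ at level $\lambda$. Put $A(Z)=\Sigma(Z)-\epsilon I$. Since $f$ is $1$-strongly convex, all symmetric $Z,\Theta,D$ satisfy
\begin{align}
\Psi(Z)&\ge\langle Z,\Theta-\epsilon I\rangle-f(\Theta)+\|\Theta-\Sigma(Z)\|_F^2/2,\label{below}\\
\Psi(Z+D)&\le\Psi(Z)+\langle A(Z),D\rangle+\|D\|_F^2/2.\label{above}
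\end{align}
Here \eqref{above} follows from \eqref{below} by adding $\langle D,\Theta-\epsilon I\rangle$ and maximizing over $\Theta$. Two special cases of \eqref{below} are
\begin{equation}\label{weak}
f(\Theta)\ge\|\Theta-\hS\|_F^2/2,\qquad -\Psi(Z)\le\Gamma\quad\text{for }Z\succeq0 .
\end{equation}
The dual of \eqref{est} is to minimize $\Psi$ over $Z\succeq0$.

Fix a tolerance $\delta>0$. A natural plan is to find a unit vector $v$ with $v^\T A(Z)v\le-\delta$ and add a multiple of $vv^\T$ to $Z$. The difficulty is that a small negative eigenvalue is hard to find among large positive ones. We overcome this by making a preconditioner part of the multiplier. Write
\[
Z=Y+\delta H,\qquad Y\succeq0,\qquad H=RR^\T\succ0,
\]
and define
\begin{equation}\label{pot}
\Phi=\Psi(Z)/\delta^2+\tr H-\log\det H,\qquad
E=R^\T\{I+A(Z)/\delta\}R-I .
\end{equation}
If $\|E\|\le1/2$, then $\Sigma(Z)+\delta I$ is feasible. If not, a large eigenvalue of $E$ \emph{of either sign} gives a rank-one update that lowers $\Phi$ by a constant. It is therefore enough to approximate $\|E\|$ within a factor of two, which takes only $O(\log p)$ matrix--vector products.

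The following subroutine does this.
\begin{description}
\item[Search.] Draw $\xi\sim N(0,I)$ and let $r=\lceil2\log_2p\rceil$. Without forming $E$, compute $x=E^r\xi/\|E^r\xi\|$ and $y=Ex/\|Ex\|$. If one of $u=(x\pm y)/\|x\pm y\|$ is defined and has $|u^\T Eu|\ge1/4$, return it. Otherwise form and diagonalize $E$. If $\|E\|>1/2$, return a unit eigenvector for an eigenvalue of largest modulus; if $\|E\|\le1/2$, return ``none''.
\end{description}
Algorithm 1 runs in stages and halves $\delta$ between them. We call each update in 2.1 or 2.3 a \emph{step}. Keeping $Z$ and $A(Z)$ current costs $O(p^2)$ operations per step.

\begin{algorithm}
\caption{Rank-one method for the positive definite $\ell_1$ penalized estimator}
\begin{enumerate}
\item Input: $\hS_n$, $\lambda$, $\epsilon$ and $\eta$. If $\hS\succeq\epsilon I$, output $\tS=\hS$. Otherwise set $\delta=-\lambda_{\min}\{A(0)\}$, $Y=0$ and $R=\{2I+A(0)/\delta\}^{-1/2}$.
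\item Run one stage, always with $Z=Y+\delta RR^\T$:
\begin{enumerate}
\item[2.1] While $\langle A(Z),Y\rangle>\delta(\delta+\tr Y)$, multiply $Y$ by $\tr Y/(\delta+\tr Y)$.
\item[2.2] Call Search. If it returns ``none'', go to 3. If it returns $u$, set $w=Ru$.
\item[2.3] If $\|w\|^2>2$, set $t=-1/2$ and add $\delta ww^\T/2$ to $Y$. Otherwise set $t=-\sgn(u^\T Eu)/24$. In both cases add $\{(1+t)^{1/2}-1\}wu^\T$ to $R$ and go to 2.1.
\end{enumerate}
\item Set $\Theta=\Sigma(Z)+\delta I$. If $f(\Theta)\le-(1+\eta)\Psi(Z)$, output $\tS=\Theta$. Otherwise replace $Y$ by $(Y+Z)/2$ and $\delta$ by $\delta/2$, which leaves $Z$ unchanged, and go to 2.
\end{enumerate}
\end{algorithm}

Several ingredients are borrowed. Rank-one updates for semidefinite problems are used by Hazan (2008), and for log-determinant objectives by Khachiyan (1996) and Todd and Y{\i}ld{\i}r{\i}m (2007). The function $\tr H-\log\det H$ is the potential of Byrd and Nocedal (1989), and Rothman (2012) put a log-determinant barrier on $\Sigma$ itself. The randomly started power method was analyzed by Kuczy\'nski and Wo\'zniakowski (1992). What we add is the splitting $Z=Y+\delta H$, under which one potential pays for both the optimization and the preconditioning.

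\section{A Gaussian Example}

We first put the known guarantees on a common scale. Since \eqref{est} is strictly feasible, there is a multiplier $Z^*\succeq0$ with $\Sigma(Z^*)=\hS^+$ and $\langle Z^*,\hS^+-\epsilon I\rangle=0$. The diagonal is not penalized, so
\begin{equation}\label{trace}
\|Z^*\|_F\le\tr Z^*=\tr(\hS^+-\hS)\le p^{1/2}\|\hS^+-\hS\|_F\le(2p\Gamma)^{1/2}.
\end{equation}
Inserting \eqref{trace} into the rates quoted in Section 1 gives the first three rows of Table \ref{tab}.

\begin{table}[ht]
\centering\small
\caption{Order of the number of operations sufficient for \eqref{acc}. The third row assumes that $\Gamma$ is known up to a constant factor. There $\kappa$ is the largest value of $1+\|A(Z)\|(p/\Gamma)^{1/2}$ along the iterates, which has no bound in terms of $p$.}\label{tab}
\medskip
\begin{tabular}{ll}
\toprule
Alternating direction method, default penalty & $p^4/\eta$\\
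Accelerated dual gradient method & $p^{7/2}/\eta^{1/2}$\\
Conditional gradient method with Lanczos steps & $p^3\kappa^{1/2}\eta^{-3/2}\log p$\\
Algorithm 1 & $p^3(\log p+1/\eta)\log p$\\
\bottomrule
\end{tabular}
\end{table}

The extra powers of $p$ in the first two rows occur for ordinary data. Let $L$ be the Laplacian of a $3$-regular graph on $p$ vertices with no cycle of length three or four, and suppose that the second smallest eigenvalue of $L$ is at least $0.1$. Such graphs exist for all large even $p$. Indeed, a uniformly random $3$-regular graph has the first property with probability bounded away from zero (Bollob\'as, 1980). Its second adjacency eigenvalue is at most $2\sqrt2+0.01$ with probability tending to one (Friedman, 2008). Our model is
\begin{equation}\label{model}
\Sigma^0=\epsilon I+L^2/12,\qquad0<\epsilon\le1 .
\end{equation}
Off the diagonal, each row has three entries $-1/2$, six entries $1/12$, and zeros elsewhere.

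In this model thresholding pushes exactly one eigenvalue below $\epsilon$, by an amount of order $\lambda$. A projection onto the constraint set therefore moves $\hS$ by only $O(\lambda)$. The solution $\hS^+$, however, is at distance of order $\lambda p^{1/2}$ from $\hS$. Theorem \ref{slow} turns this mismatch into a lower bound.

\section{Theoretical properties}

\subsection{Convergence analysis of the algorithm}

The first lemma shows that Search rarely diagonalizes $E$ before the end of a stage. The second bounds the length of a stage.

\begin{lemma}\label{search}
If $\|E\|>1/2$, then Search diagonalizes $E$ with probability at most $2/p$.
\end{lemma}

\begin{lemma}\label{descent}
Every step keeps $Y\succeq0$ and $H\succ0$, and lowers $\Phi$ by at least $1/192$. Moreover, for all such $Y,H$ and every $\Theta\succeq\epsilon I$,
\begin{equation}\label{floor}
\Phi\ge p+\log\det\{I+(\Theta-\epsilon I)/\delta\}-f(\Theta)/\delta^2 .
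\end{equation}
\end{lemma}

\begin{theorem}\label{main}
For every symmetric $\hS_n$, all $\lambda,\epsilon>0$ and every $0<\eta\le1$, Algorithm 1 stops after $O\{p(\log p+1/\eta)\}$ steps. Its output always satisfies
\[
\tS\succeq\epsilon I,\qquad
\|\tS-\hS^+\|_F^2/2\le F(\tS)-F(\hS^+)\le\eta\Gamma .
\]
The expected number of operations is $O\{p^3(\log p+1/\eta)\log p\}$. The implied constants are absolute.
\end{theorem}

The output is at once feasible and a soft-thresholded matrix. In the alternating direction method these two properties belong to different iterates, which need agree only in the limit. The proof uses only that the penalty is convex, ignores the diagonal and has a proximal map costing $O(p^2)$. It therefore covers weighted $\ell_1$ penalties as well.

We now turn to the earlier methods. That of Xue et al.\ (2012) starts from $\Sigma^{(0)}=\hS$ and $\Lambda^{(0)}=0$. With penalty $\mu>0$, by default $\mu=2$, it lets $\Theta^{(k+1)}$ be the projection of $\Sigma^{(k)}+\mu\Lambda^{(k)}$ onto $\{\Theta\succeq\epsilon I\}$ and sets
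\begin{align*}
\Sigma^{(k+1)}&=\arg\min_\Sigma\{F(\Sigma)+\langle\Lambda^{(k)},\Sigma\rangle+\|\Sigma-\Theta^{(k+1)}\|_F^2/(2\mu)\},\\
\Lambda^{(k+1)}&=\Lambda^{(k)}+(\Sigma^{(k+1)}-\Theta^{(k+1)})/\mu .
\end{align*}
The accelerated dual gradient method starts from $Z_{-1}=Z_0=0$. It sets $V_k=Z_k+\beta_k(Z_k-Z_{k-1})$ and lets $Z_{k+1}$ be the projection of $V_k-A(V_k)$ onto $\{Z\succeq0\}$. We allow arbitrary $\beta_k\in[0,1]$, which includes restarts.

\begin{theorem}\label{slow}
There are absolute constants $c,C>0$ with the following property. Draw $n$ independent Gaussian observations with covariance \eqref{model}, where $p\to\infty$ and $C(\log p/n)^{1/2}\le\lambda\to0$. With probability tending to one, \eqref{acc} with $\eta=1/1500$ fails for
\begin{itemize}
\item[(i)] $\Sigma^{(k)}$ and $\Theta^{(k+1)}$, for all $\mu>0$ and all $k\le c\max(\mu p,p^{1/2})$;
\item[(ii)] $\Sigma(Z_k)$, for all choices of $(\beta_j)$ and all $k\le cp^{1/2}$.
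\end{itemize}
\end{theorem}

\subsection{Statistical analysis of the estimator}

Let $W=(w_{jk})=\hS_n-\Sigma^0$, and let $A_0$ be the set of ordered pairs $j\ne k$ with $\sigma^0_{jk}\ne0$. Define
\[
Q=\sum_jw_{jj}^2+\sum_{(j,k)\in A_0}(|w_{jk}|+\lambda)^2+\sum_{(j,k)\notin A_0,\,j\ne k}(|w_{jk}|-\lambda)_+^2 .
\]
Let $\mathcal F$ be the class of $\Sigma^0\succeq\epsilon I$ with $\max_j\sigma^0_{jj}\le1$ and $|A_0|\le s$. In the next theorem $\tS$ is any matrix of relative accuracy $\eta$, such as the output of Algorithm 1. The case $\eta=0$ is $\hS^+$ itself.

\begin{theorem}\label{stat}
\leavevmode
\begin{itemize}
\item[(i)] If $\Sigma^0\succeq\epsilon I$, then $2\Gamma\le Q$ and $\|\tS-\Sigma^0\|_F^2\le(1+\eta)Q$. In particular, if $|A_0|\le s$ and $\max_{j,k}|w_{jk}|\le\lambda$, then
\[
\|\tS-\Sigma^0\|_F^2\le(1+\eta)\lambda^2(4s+p).
\]
\item[(ii)] Let the observations be independent and Gaussian with a common mean and covariance $\Sigma^0$. Put $\ell=\log\{p^2/(s+p)\}$. Suppose that $\ell\to\infty$, $\ell/n\to0$, $\epsilon\to0$ and $\eta\to0$, and take $\lambda=\{2\ell/(n-1)\}^{1/2}+\ell/(n-1)$. Then
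\[
\sup_{\Sigma^0\in\mathcal F}\mathbb E\|\tS-\Sigma^0\|_F^2
\ \sim\ \inf_{\check\Sigma}\sup_{\Sigma^0\in\mathcal F}\mathbb E\|\check\Sigma-\Sigma^0\|_F^2
\ \sim\ \frac2n\Bigl(p+s\log\frac{p^2}{s+p}\Bigr),
\]
where the infimum is over all estimators and $\sim$ means that the ratio tends to one.
\end{itemize}
\end{theorem}

Xue et al.\ (2012) prove their Theorem 2 on the event in (i). Part (i) therefore improves it under both of their tail conditions, for every $\eta\le1$. Bounding the error by the norm of a subgradient is a familiar device in denoising; see Oymak and Hassibi (2016).

Part (ii) removes the logarithm from the diagonal term and identifies both constants. It covers every $s=o(p^2)$ when $\log p=o(n)$, with no bound on row sparsity or on the spectral norm. If $s\le p^{1+o(1)}$, the same proof works with $\log p$ in place of $\ell$ in $\lambda$, so $s$ need not be known.

\section{Conclusions}

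At fixed relative accuracy, solving \eqref{est} costs no more, up to logarithms, than projecting $\hS$ onto the constraint set. With a suitable $\lambda$ and $\eta=1/\log p$, the same $O(p^3\log^2p)$ operations give an estimator that is asymptotically minimax, constant included. We have not optimized the constants in Algorithm 1 or tested it numerically. For $\eta$ below order $(\log p)^2/p$, the accelerated method still has the better bound. Whether $p^3\eta^{-1/2}$ operations suffice up to logarithms remains open.

\section*{Appendix: Technical Proofs}

\begin{proof}[Proof of Lemma \ref{search}]
Let $v$ be a unit eigenvector of $E$ for an eigenvalue of largest modulus. We have $\Pr(|v^\T\xi|<1/p)\le1/p$, and $\Pr(\|\xi\|>p)\le1/p$ by Markov's inequality. Suppose that neither event occurs, and put $a_j=\|E^j\xi\|>0$. The Cauchy--Schwarz inequality gives $a_j^2\le a_{j-1}a_{j+1}$, so $a_{j+1}/a_j$ is nondecreasing. Hence
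\[
y^\T Ex=a_{r+1}/a_r\ge(a_{r+1}/a_0)^{1/(r+1)}\ge\|E\|\,p^{-2/(r+1)}\ge\|E\|/2>1/4 .
\]
Now $4y^\T Ex=(x+y)^\T E(x+y)-(x-y)^\T E(x-y)$ and $\|x+y\|^2+\|x-y\|^2=4$. So one of the two candidates has $|u^\T Eu|\ge1/4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{descent}]
Step 2.1 leaves $H$ fixed and subtracts $\gamma Y$ from both $Y$ and $Z$, where $\gamma=\delta/(\delta+\tr Y)\le1$. We have $\gamma\langle A(Z),Y\rangle>\delta^2$ and $\gamma\|Y\|_F\le\delta$. By \eqref{above}, $\Phi$ falls by at least $1/2$.

Step 2.3 replaces $H$ by $R(I+tuu^\T)R^\T=H+tww^\T\succ0$, and so multiplies $\det H$ by $1+t$. If $\|w\|^2>2$, then $Y$ increases, $Z$ is unchanged, and $\Phi$ changes by $-\|w\|^2/2+\log2<-0.3$.

If $\|w\|^2\le2$, then $Y$ is unchanged and $Z$ changes by $t\delta ww^\T$. Note that $w^\T\{I+A(Z)/\delta\}w=1+u^\T Eu$. By \eqref{above}, the change in $\Phi$ is at most
\[
t(1+u^\T Eu)+t^2\|w\|^4/2-\log(1+t)\le t\,u^\T Eu+3t^2\le-\frac1{96}+\frac1{192}=-\frac1{192},
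\]
where we used $t-\log(1+t)\le t^2$ for $|t|\le1/2$.

For the last claim, put $M=I+(\Theta-\epsilon I)/\delta$. By \eqref{below} and $\langle Y,\Theta-\epsilon I\rangle\ge0$,
\[
\Phi+f(\Theta)/\delta^2\ge\langle H,M\rangle-\log\det H\ge p+\log\det M,
\]
because the middle expression is minimized at $H=M^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assume that $\hS$ is infeasible, since otherwise there is nothing to prove. Put $\theta=(2\Gamma/p)^{1/2}>0$.

\emph{The first stage.} Apply \eqref{floor} to the feasible matrix $\Theta=\hS+\delta I$, for which $f(\Theta)=p\delta^2/2$. The initial $H$ satisfies $H^{-1}=2I+A(0)/\delta=I+(\Theta-\epsilon I)/\delta\succeq I$, so $\|H\|_F^2\le\tr H$. By \eqref{above} and $\Psi(0)=0$, the initial potential is at most
\[
\langle A(0),H\rangle/\delta+2\tr H-\log\det H=p+\log\det H^{-1}.
\]
This exceeds the lower bound \eqref{floor} by $p/2$. By Lemma \ref{descent}, the stage has at most $96p$ steps.

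\emph{The end of a stage.} Let $\Theta=\Sigma(Z)+\delta I$ and $P=\Theta-\epsilon I$. Then $R^\T PR/\delta=I+E$ has its eigenvalues in $[1/2,3/2]$, so $P\succ0$. Let $g=f(\Theta)+\Psi(Z)$ be the duality gap, and put $T=\tr Z$. The matrices $\Sigma(Z)-\hS_n$ and $Z$ have the same diagonal, so
\[
f(\Theta)=f\{\Sigma(Z)\}+\delta T+p\delta^2/2 .
\]
Also $f\{\Sigma(Z)\}+\Psi(Z)=\langle Z,A(Z)\rangle$. Since the condition in 2.1 fails,
\begin{align*}
g&=\langle Z,P\rangle+p\delta^2/2\\
&=\langle Y,A(Z)\rangle+\delta\tr Y+\delta^2\tr(I+E)+p\delta^2/2\le2\delta\tr Y+3p\delta^2 .
\end{align*}
As $T=\tr Y+\delta\tr H$, it follows that $g+\delta^2\tr H\le2\delta T+3p\delta^2$.

Next, $\tr(\Theta-\hS)=T+p\delta$, so \eqref{weak} gives
\[
(T+p\delta)^2\le2pf(\Theta)\le2p(\Gamma+g)\le p^2\theta^2+4p\delta T+6p^2\delta^2 .
\]
Thus $(T-p\delta)^2\le p^2(\theta^2+6\delta^2)$ and $T\le p(\theta+7\delta/2)$. We conclude that
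\begin{equation}\label{gap}
g+\delta^2\tr H\le p(2\delta\theta+10\delta^2).
\end{equation}

\emph{The next stage.} It starts from the same $Z$ and $H$, with tolerance $\delta/2$. Apply \eqref{floor} at that tolerance to the matrix $\Theta$ just constructed. The total decrease of the new potential is at most
\[
4g/\delta^2+\tr H-p-\log\det\{R^\T(I+2P/\delta)R\}.
\]
The last matrix equals $R^\T R+2(I+E)\succeq I$. By \eqref{gap} and Lemma \ref{descent}, this stage has at most
\begin{equation}\label{len}
768\,p\,(2\theta/\delta+10)
\end{equation}
steps.

\emph{Stopping.} If the test in line 3 is passed, then $f(\Theta)\le(1+\eta)\Gamma$ by \eqref{weak}. This is the stated objective bound, and the distance bound follows from strong convexity. The test can be written as $(1+\eta)g\le\eta f(\Theta)$. Since $f(\Theta)\ge\Gamma=p\theta^2/2$, it is passed when $g\le\eta p\theta^2/4$. By \eqref{gap}, this holds once $\delta\le\eta\theta/12$.

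The initial tolerance is at most $\|\hS^+-\hS\|_F\le p^{1/2}\theta$. Hence at most $1+\log_2(12p^{1/2}/\eta)$ stages fail the test, and the sum of $\theta/\delta$ over them is at most $24/\eta$. Summing \eqref{len} gives $O\{p(\log p+1/\eta)\}$ steps.

\emph{Cost.} Apart from diagonalization, each step and each call of Search costs $O(p^2\log p)$. By Lemma \ref{search}, diagonalization adds $O(p^2)$ in conditional expectation to a call with $\|E\|>1/2$. A diagonalization with $\|E\|\le1/2$ ends the stage, so it occurs once per stage. These calls and line 1 cost $O\{p^3\log(p/\eta)\}$ in total. Adding the contributions completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{slow}]
For $C$ large, Bernstein's inequality and a union bound give $\max_{j,k}|w_{jk}|\le\lambda/5$ with probability tending to one. We work on this event, with $p$ large and $\lambda$ small. Let $J$ be the support of $\Sigma^0$, including the diagonal.

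The matrix $\hS-\Sigma^0$ vanishes outside $J$. Its entries are $w_{jk}-\lambda\sgn(\sigma^0_{jk})$ on $A_0$ and $w_{jj}$ on the diagonal. Each row therefore has sum at most $2\lambda-3\lambda=-\lambda$ and absolute sum at most $11\lambda$. The second smallest eigenvalue of $L^2/12$ is at least $1/1200$. By Weyl's inequality, $A(0)$ has at most one negative eigenvalue, and that eigenvalue is at least $-11\lambda$. So the Frobenius norm $\rho$ of the negative part of $A(0)$ satisfies $\rho\le11\lambda$.

\emph{The solution is far from $\hS$.} Put $\Delta=\hS^+-\hS$. Since $Z^*\in\partial f(\hS^+)$, complementarity and \eqref{trace} give
\[
\Gamma\le\langle Z^*,\Delta\rangle=-\langle Z^*,A(0)\rangle\le11\lambda\tr Z^*\le11\lambda p^{1/2}\|\Delta\|_F .
\]
On the other hand, $f(\hS^+)$ is a sum of nonnegative entrywise terms, and an entry outside $J$ contributes at least $(4\lambda/5)|\Delta_{jk}|$. Feasibility of $\hS^+$ and $L\mathbf 1=0$ give $\mathbf 1^\T\Delta\mathbf 1\ge\lambda p$. Therefore
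\[
\lambda p\le\sum_{j,k}|\Delta_{jk}|\le(10p)^{1/2}\|\Delta\|_F+\frac{5\Gamma}{4\lambda}\le17p^{1/2}\|\Delta\|_F .
\]
So $\|\Delta\|_F\ge\lambda p^{1/2}/17$ and $\Gamma\le187\|\Delta\|_F^2$. Any $\Sigma$ with
\begin{equation}\label{near}
\|\Sigma-\hS\|_F\le\rho p^{1/2}/374
\end{equation}
is within $\|\Delta\|_F/2$ of $\hS$. It then has $\|\Sigma-\hS^+\|_F^2\ge\|\Delta\|_F^2/4\ge\Gamma/748>2\Gamma/1500$. It remains to verify \eqref{near} for the iterates.

\emph{Part (i).} Put $U_k=\Sigma^{(k)}-\Theta^{(k+1)}$ and $D_k=\Sigma^{(k+1)}-\Sigma^{(k)}$, so that $\|U_0\|_F=\rho$. For all $k\ge0$ we have $-\Lambda^{(k)}\in\partial F(\Sigma^{(k)})$ and $\mu(\Lambda^{(k+1)}-\Lambda^{(k)})=U_k+D_k$. Strong convexity gives
\[
-\langle U_k+D_k,D_k\rangle\ge\mu\|D_k\|_F^2,
\]
and in particular $\|D_k\|_F\le\|U_k\|_F$. The matrix $U_k+\mu\Lambda^{(k)}$ is normal to the constraint set at $\Theta^{(k+1)}$. Monotonicity of the normal cone gives
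\[
\langle U_{k+1}+D_k,\,D_k+U_k-U_{k+1}\rangle\ge0 .
\]
Adding the two inequalities yields
\[
\mu\|D_k\|_F^2\le\langle U_{k+1},U_k-U_{k+1}\rangle\le(\|U_k\|_F^2-\|U_{k+1}\|_F^2)/2 .
\]
Hence $\|U_k\|_F\le\rho$ and $\sum_k\|D_k\|_F^2\le\rho^2/(2\mu)$. Both $\Sigma^{(k)}$ and $\Theta^{(k+1)}$ are thus within $\rho+\rho\min[k,\{k/(2\mu)\}^{1/2}]$ of $\hS$. This gives \eqref{near} for small $c$.

\emph{Part (ii).} The matrix $Z_{k+1}$ minimizes over $Z\succeq0$ the quadratic upper bound \eqref{above} taken at $V_k$. That bound is $1$-strongly convex, and by convexity of $\Psi$ its value at $Z_k$ is at most $\Psi(Z_k)+\|V_k-Z_k\|_F^2/2$. Thus
\[
\Psi(Z_{k+1})+\|Z_{k+1}-Z_k\|_F^2/2\le\Psi(Z_k)+\|Z_k-Z_{k-1}\|_F^2/2\le\cdots\le0 .
\]
Combining this with \eqref{below} at $\Theta=\hS$ gives
\[
\|\Sigma(Z_k)-\hS\|_F^2+\|Z_k-Z_{k-1}\|_F^2\le-2\langle Z_k,A(0)\rangle\le2\rho\|Z_k\|_F .
\]
So $z=\max_{j\le k}\|Z_j\|_F$ satisfies $z\le k(2\rho z)^{1/2}$, that is, $z\le2\rho k^2$. Hence $\|\Sigma(Z_k)-\hS\|_F\le2\rho k$, which gives \eqref{near} for small $c$.
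\end{proof}

\begin{proof}[Proof of Theorem \ref{stat}]
\emph{Part (i).} Choosing the subgradient of $|\cdot|_1$ entry by entry shows that $f$ has a subgradient at $\Sigma^0$ of squared norm at most $Q$. Strong convexity gives $2f(\Sigma^0)\le Q$. Since $\Sigma^0$ is feasible, it also gives $\|\hS^+-\Sigma^0\|_F^2\le2f(\Sigma^0)-2\Gamma\le Q-2\Gamma$. By \eqref{acc} and the Cauchy--Schwarz inequality,
\[
\|\tS-\Sigma^0\|_F\le(2\eta\Gamma)^{1/2}+(Q-2\Gamma)^{1/2}\le\{(1+\eta)Q\}^{1/2}.
\]

\emph{Part (ii), upper bound.} Put $N=n-1$. Then $\hS_n$ is distributed as an average of $N$ outer products of independent $N(0,\Sigma^0)$ vectors, and $\mathbb Ew_{jk}^2\le2/N$. The first two sums in $Q$ have total expectation at most
\[
2p/N+s\{\lambda+(2/N)^{1/2}\}^2\sim2(p+s\ell)/n .
\]
If $\sigma^0_{jk}=0$, the two coordinates are independent. The log moment generating function of their product is at most $-\log(1-t^2)/2\le t^2/\{2(1-|t|)\}$ for $|t|<1$. The sub-gamma tail bound (Boucheron et al., 2013, Section 2.4) gives
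\[
\Pr\{|w_{jk}|>h(x)\}\le2e^{-x},\qquad h(x)=(2x/N)^{1/2}+x/N .
\]
As $h$ is concave and $h(\ell)=\lambda$, we have $\Pr\{|w_{jk}|>\lambda+h'(\ell)x\}\le2e^{-\ell-x}$ for $x\ge0$. Integrating,
\[
\mathbb E(|w_{jk}|-\lambda)_+^2\le4h'(\ell)^2e^{-\ell}=o(e^{-\ell}/n).
\]
The third sum in $Q$ thus has expectation $o\{(s+p)/n\}$, uniformly over $\mathcal F$. Part (i) now gives the upper bound.

\emph{Part (ii), lower bound.} We put a prior on matrices of bounded degree, and then repeat each variable to use up the sparsity budget without losing positive definiteness. Take the mean to be zero and fix $a\in(0,1/4)$. Define
\[
b=\max(1,\lfloor as/p\rfloor),\qquad q=\lfloor p/b\rfloor,\qquad
m=\Bigl\lfloor\frac{(1-a)s}{2b^2}\Bigr\rfloor,\qquad d=\lceil8/a\rceil .
\]
Since $\ell\to\infty$, we have $p\to\infty$, $s=o(p^2)$ and $q\sim p/b\to\infty$. Also $b\ge as/(2p)$ and $b^2\le1+s^2/p^2$. Hence, eventually,
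\begin{equation}\label{sizes}
m/q\le2/a,\qquad m/q^2\le2e^{-\ell},\qquad2mb^2\ge\{1-a-o(1)\}s-2 .
\end{equation}

Let $\mathcal G$ be the set of graphs on $q$ labeled vertices with at most $m$ edges and maximum degree at most $d$. Draw $G\in\mathcal G$ with probability proportional to $\omega^{|G|}$, where $|G|$ is the number of edges and $\omega=e^{-(1-a)\ell}$. Independently draw $t_1,\dots,t_q$ from the density $2n^{1/4}\sin^2\{\pi n^{1/4}(1-t)\}$ on $[1-n^{-1/4},1]$. Let $K$ be the symmetric matrix with diagonal $(t_j)$, with entries
\[
\tau=\{2(1-2a)\ell/n\}^{1/2}
\]
on the edges of $G$, and with zeros elsewhere. Then $\|K-I\|\le n^{-1/4}+d\tau\to0$ uniformly.

Let $K'$ be $K\otimes\mathbf 1_b\mathbf 1_b^\T$, padded with zeros to size $p\times p$, and put $\Sigma^0=\epsilon I+(1-\epsilon)K'$. This matrix has at most $p(b-1)+2mb^2\le s$ nonzero off-diagonal entries, so it lies in $\mathcal F$. A sample from $N(0,\Sigma^0)$ can be simulated from a sample from $N(0,K)$ without knowing $K$. Averaging $(\check\Sigma-\epsilon I)/(1-\epsilon)$ over blocks turns any estimator $\check\Sigma$ into an estimator of $K$. The minimax risk is therefore at least $(1-\epsilon)^2b^2$ times the Bayes risk for $K$ from $n$ observations of $N(0,K)$. We bound this risk entry by entry, revealing all the other parameters, which can only lower it.

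For $t_j$, the sample has Fisher information $n\{(K^{-1})_{jj}\}^2/2\sim n/2$, and the prior has information $4\pi^2n^{1/2}$. By the van Trees inequality (Gill and Levit, 1995), the Bayes risk is at least the reciprocal of their expected sum. This is $\{2-o(1)\}/n$.

Now fix a pair $e$ of vertices, and reveal $(t_j)$ and $G\setminus\{e\}$. If $G\cup\{e\}\in\mathcal G$, the prior odds of $e\in G$ are $\omega$; otherwise $e$ is known to be absent. In the first case let $K_1$ and $K_0$ be the matrices with and without $e$, and let $\mathcal L$ be the likelihood ratio of $K_1$ to $K_0$. If $P_e$ is the posterior probability of $e\in G$, the Bayes risk for its indicator is
\begin{equation}\label{bayes}
\mathbb E\{P_e(1-P_e)\}=\mathbb E\{I_{\{e\in G\}}/(1+\omega\mathcal L)\}.
\end{equation}
The two nonzero eigenvalues of $K_0^{-1/2}(K_1-K_0)K_0^{-1/2}$ satisfy $\gamma_1^2+\gamma_2^2\sim2\tau^2$ uniformly. Under $K_1$,
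\[
\log\mathcal L=\frac12\sum_{i=1}^n\sum_{j=1}^2\{\gamma_j\zeta_{ij}^2-\log(1+\gamma_j)\}
\]
with independent standard normal $\zeta_{ij}$. This has mean $\{1-2a+o(1)\}\ell$ and variance $O(\ell)$. By Chebyshev's inequality, $\omega\mathcal L\le e^{-a\ell/2}$ with probability tending to one, uniformly. The sum of \eqref{bayes} over $e$ is thus at least $\{1-o(1)\}\mathbb E|G|$.

It remains to find $\mathbb E|G|$. Let $N_j$ count the graphs in $\mathcal G$ with $j$ edges. In each, at most $2m/d\le q/2$ vertices have degree $d$. For $j<m$ and large $q$, an edge can therefore be added in at least $\binom{\lceil q/2\rceil}2-m\ge q^2/10$ ways. Hence $(j+1)N_{j+1}\ge N_jq^2/10$, and \eqref{sizes} gives $\omega N_{j+1}/N_j\ge e^{a\ell}/20\to\infty$. So $\Pr(|G|=m)\to1$.

Altogether, the minimax risk is at least
\[
\{1-o(1)\}\,b^2\,(2q/n+2m\tau^2)\ge\{1-o(1)\}\,\frac2n\{p+(1-a)(1-2a)s\ell\},
\]
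where we used \eqref{sizes} and $\ell\le\log p=o(p)$. Letting $a\downarrow0$ completes the proof.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Beck, A. and Teboulle, M. (2014), ``A fast dual proximal gradient algorithm for convex minimization and applications,'' \textit{Oper. Res. Lett.}, 42, 1--6.
\item Bickel, P. and Levina, E. (2008), ``Covariance regularization by thresholding,'' \textit{Ann. Statist.}, 36, 2577--2604.
\item Bollob\'as, B. (1980), ``A probabilistic proof of an asymptotic formula for the number of labelled regular graphs,'' \textit{European J. Combin.}, 1, 311--316.
\item Boucheron, S., Lugosi, G., and Massart, P. (2013), \textit{Concentration Inequalities}, Oxford University Press.
\item Byrd, R. and Nocedal, J. (1989), ``A tool for the analysis of quasi-Newton methods with application to unconstrained minimization,'' \textit{SIAM J. Numer. Anal.}, 26, 727--739.
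\item Cai, T. and Zhou, H. (2012), ``Optimal rates of convergence for sparse covariance matrix estimation,'' \textit{Ann. Statist.}, 40, 2389--2420.
\item Chambolle, A. and Pock, T. (2011), ``A first-order primal-dual algorithm for convex problems with applications to imaging,'' \textit{J. Math. Imaging Vision}, 40, 120--145.
\item Choi, Y.-G., Lim, J., Roy, A., and Park, J. (2019), ``Fixed support positive-definite modification of covariance matrix estimators via linear shrinkage,'' \textit{J. Multivariate Anal.}, 171, 234--249.
\item Cui, Y., Leng, C., and Sun, D. (2016), ``Sparse estimation of high-dimensional correlation matrices,'' \textit{Comput. Statist. Data Anal.}, 93, 390--403.
\item Davis, D. and Yin, W. (2017), ``Faster convergence rates of relaxed Peaceman--Rachford and ADMM under regularity assumptions,'' \textit{Math. Oper. Res.}, 42, 783--805.
\item Donoho, D., Johnstone, I., Hoch, J., and Stern, A. (1992), ``Maximum entropy and the nearly black object,'' \textit{J. Roy. Statist. Soc. B}, 54, 41--81.
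\item Friedman, J. (2008), ``A proof of Alon's second eigenvalue conjecture and related problems,'' \textit{Mem. Amer. Math. Soc.}, 195.
\item Gill, R. and Levit, B. (1995), ``Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound,'' \textit{Bernoulli}, 1, 59--79.
\item Han, D., Sun, D., and Zhang, L. (2018), ``Linear rate convergence of the alternating direction method of multipliers for convex composite programming,'' \textit{Math. Oper. Res.}, 43, 622--637.
\item Hazan, E. (2008), ``Sparse approximate solutions to semidefinite programs,'' \textit{Proc. LATIN}, 306--316.
\item Khachiyan, L. (1996), ``Rounding of polytopes in the real number model of computation,'' \textit{Math. Oper. Res.}, 21, 307--320.
\item Kuczy\'nski, J. and Wo\'zniakowski, H. (1992), ``Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start,'' \textit{SIAM J. Matrix Anal. Appl.}, 13, 1094--1122.
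\item Liu, H., Wang, L., and Zhao, T. (2014), ``Sparse covariance matrix estimation with eigenvalue constraints,'' \textit{J. Comput. Graph. Statist.}, 23, 439--459.
\item Liu, K. and Hu, J. (2026), ``Sharp last-iterate objective bounds for Douglas--Rachford splitting,'' arXiv:2612.01305.
\item Oymak, S. and Hassibi, B. (2016), ``Sharp MSE bounds for proximal denoising,'' \textit{Found. Comput. Math.}, 16, 965--1029.
\item Rigollet, P. and Tsybakov, A. (2012), ``Estimation of covariance matrices under sparsity constraints,'' arXiv:1205.1210.
\item Rothman, A. (2012), ``Positive definite estimators of large covariance matrices,'' \textit{Biometrika}, 99, 733--740.
\item Todd, M. and Y{\i}ld{\i}r{\i}m, E. (2007), ``On Khachiyan's algorithm for the computation of minimum-volume enclosing ellipsoids,'' \textit{Discrete Appl. Math.}, 155, 1731--1744.
\item Xue, L., Ma, S., and Zou, H. (2012), ``Positive-definite $\ell_1$-penalized estimation of large covariance matrices,'' \textit{J. Amer. Statist. Assoc.}, 107, 1480--1491.
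\item Zamani, M., Abbaszadehpeivasti, H., and de Klerk, E. (2024), ``The exact worst-case convergence rate of the alternating direction method of multipliers,'' \textit{Math. Program.}, 208, 243--276.
\end{list}}

\end{document}
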